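# A Short Proof That Halfspace Depth Characterizes the Empirical Distribution

Claude

*Autonomous unpublished manuscript*

Struyf and Rousseeuw proved that a finite data set in $\mathbb R^p$ is determined by its halfspace depth function. We derive this theorem in two paragraphs from the definition of depth, for data in any position and with any multiplicities. If two data sets had the same depth function, each point at which their multiplicities differ would produce another such point of smaller depth. We also obtain a reconstruction formula, and a short proof that regression depth determines a finite data set.

*AMS subject classifications:* 62H05, 62G30, 62J05.

*Key words and phrases:* location depth, minimal counterexample, reconstruction, regression depth.

## 1. INTRODUCTION

Let $X$ be a data set of $n$ observations in $\mathbb R^p$, where $p\ge 1$ and observations may coincide. Write $X(A)$ for the number of observations in a set $A$, counted with multiplicity, and $X(x)$ for the multiplicity of a point $x$. The *empirical distribution* of $X$ is $A\mapsto X(A)/n$.

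For $\theta\in\mathbb R^p$ and $u\neq 0$, consider the closed halfspace $H(\theta,u)=\{z;\ u'z\le u'\theta\}$. The *halfspace depth* or *location depth* of $\theta$ (Tukey 1975, Donoho and Gasko 1992) is

$$ldepth(\theta;X)=\min_{u\neq 0}X\big(H(\theta,u)\big). \tag{1.1}$$

Knowing this function is the same as knowing its *contours* $D_k=\{\theta;\ ldepth(\theta;X)\ge k\}$ for $k=1,2,\dots$. The main theorem of Struyf and Rousseeuw (1999) says that these determine the empirical distribution. We prove it in the following form, which needs the depth only at the observations of the two data sets being compared.

**THEOREM 1.** *Let $X$ and $Y$ be finite data sets in $\mathbb R^p$, of any sizes and in any position. If $ldepth(z;X)=ldepth(z;Y)$ at every observation $z$ of $X$ or $Y$, then $X$ and $Y$ consist of the same points with the same multiplicities. In particular, the halfspace depth function of a finite data set determines its empirical distribution.*

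The original proof locates the observations among the vertices of the contours, and then decides which vertices are observations. It takes seven lemmas and three propositions, and treats general position, arbitrary position and multiple points in turn. Koshevoy (2002) and Hassairi and Regaieg (2007) proved the characterization for finitely supported measures, and Cuesta-Albertos and Nieto-Reyes (2008) treated discrete distributions. Laketa and Nagy (2021) simplified the earlier proofs and gave a new procedure for recovering the atoms and their masses from the vertices of the contours. For general distributions the characterization is false (Nagy 2021). See Nagy, Schütt and Werner (2019) for a survey.

Two ideas below come from this literature. Working in order of increasing depth goes back to Struyf and Rousseeuw. So does the idea behind our Lemma 1, which is contained in their Lemmas 3 and 7. A version for general measures appears in the proof of Theorem 3 of Laketa and Nagy (2022), by way of the flag halfspaces of Pokorný, Laketa and Nagy (2022). Our proof of the lemma is a standard small tilt of a halfspace.

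The simplification is to compare two data sets at a least deep point where they differ. The roles of the two sets are symmetric, so we may assume that this point is an observation of the first. We therefore never have to recognize that a point is *not* an observation, which is the laborious part of the original proof. The resulting argument uses no contours, convexity, generic directions or induction on the dimension, and it has no case distinctions. We have not seen it elsewhere. However, the papers of 2002, 2007, 2008 and 2021 that prove characterization results are described above from secondary accounts and from memory, and we could not compare their proofs with ours line by line.

Section 2 contains the whole proof of Theorem 1. The other two sections are supplements: Section 3 recovers the data from the contours, and Section 4 proves the companion theorem for regression depth.

## 2. PROOF FOR A DATA SET IN ARBITRARY POSITION

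**LEMMA 1.** *Let $X$ be a finite data set, let $H=H(x,u)$, and let $y\in H$ with $y\ne x$. Then*

$$ldepth(y;X)\le X(H)-X(x).$$

*Proof.* Put $v=u+\varepsilon(x-y)$ with $\varepsilon>0$. Then
$$v'(x-y)=u'(x-y)+\varepsilon\|x-y\|^2>0,$$
so $v\neq0$ and $x\notin H(y,v)$. The finitely many observations $z\notin H$ satisfy $u'z>u'x\ge u'y$, so for small $\varepsilon$ they all satisfy $v'z>v'y$. Hence every observation in $H(y,v)$ lies in $H\setminus\{x\}$. ∎

*Proof of Theorem 1.* Suppose that $X\ne Y$. Among the finitely many points whose multiplicities in $X$ and $Y$ differ, choose a point $x$ whose common depth $k$ is smallest. By symmetry, assume $X(x)>Y(x)$. Take $H=H(x,u)$ with $X(H)=k$. Then
$$Y(H)\ge ldepth(x;Y)=k=X(H).$$
Since $Y(x)<X(x)$, some other point $y\in H$ must have $Y(y)>X(y)$. By Lemma 1, $y$ has depth at most $k-X(x)<k$. This contradicts the choice of $x$. ∎

Neither proof uses that the multiplicities are integers. Theorem 1 therefore holds, with the same proof, for any two finitely supported nonnegative measures $X$ and $Y$. In particular, the normalized depth $ldepth(\,\cdot\,;X)/n$ determines the empirical distribution even when $n$ is unknown.

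## 3. RECONSTRUCTION OF THE DATA SET

The proof of Struyf and Rousseeuw also yields an algorithm, and Lemma 1 gives one as well. We first recall a standard fact.

**LEMMA 2.** *For $1\le k\le n$ the contour $D_k$ is a convex polytope, possibly empty or of lower dimension.*

*Proof.* We have $ldepth(\theta;X)<k$ iff some $H(\theta,u)$ misses $n-k+1$ of the observations. By strict separation, this holds iff $\theta$ lies outside the convex hull of some $n-k+1$ observations. So $D_k$ is the intersection of these finitely many convex hulls. ∎

Let $x$ be a point of depth $k\ge1$. Form the data set $W_x$ consisting of the observations of $X$ outside $D_k$, with their multiplicities, together with $k$ copies of each vertex of $D_k$ other than $x$. This is a variant of the set $S^k_{x}$ of Struyf and Rousseeuw. Taking $k$ copies of each vertex removes the need for their analysis of the faces of $D_k$.

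**PROPOSITION 1.** *Let $ldepth(x;X)=k\ge1$. If $x$ is not a vertex of $D_k$, then $X(x)=0$. If $x$ is a vertex of $D_k$, then*

$$X(x)=\max\{0,\ k-ldepth(x;W_x)\}. \tag{3.1}$$

*Proof.* Suppose first that $X(x)>0$, and take $H_0=H(x,u_0)$ with $X(H_0)=k$. Lemma 1 gives $H_0\cap D_k=\{x\}$. Thus $x$ is a vertex of $D_k$, and $W_x(H_0)=k-X(x)$.

Now let $x$ be any vertex of $D_k$ of depth $k$, and consider any $H=H(x,u)$. If $H$ contains another vertex of $D_k$, then $W_x(H)\ge k$. If it does not, then $H\cap D_k=\{x\}$ and
$$W_x(H)=X(H)-X(x)\ge k-X(x).$$
Hence $ldepth(x;W_x)\ge k-X(x)$. By the first paragraph, equality holds when $X(x)>0$. This gives (3.1) both when $X(x)>0$ and when $X(x)=0$. ∎

Every observation has depth at least 1, and $W_x$ involves only $D_k$ and the observations of depth less than $k$. We can therefore recover $X$ by taking $k=1,2,\dots$ in turn and applying (3.1) to each vertex of $D_k$ that is not in $D_{k+1}$. Each such vertex requires one depth computation.

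## 4. REGRESSION DEPTH

Let $Z$ be a data set of observations $(x_{i1},\dots,x_{i,p-1},y_i)$ for $i=1,\dots,n$. Put $a_i=(x_{i1},\dots,x_{i,p-1},1)'$, so that a fit $\theta\in\mathbb R^p$ has residuals $r_i(\theta)=y_i-a_i'\theta$. The $i$th observation corresponds to the hyperplane $G_i=\{\theta;\ r_i(\theta)=0\}$. Since the last entry of $a_i$ is 1, different points correspond to different hyperplanes.

We use the dual definition of the *regression depth* of Rousseeuw and Hubert (1999), as Struyf and Rousseeuw do:

$$rdepth(\theta;Z)=\min_u\ \#\{i;\ \theta+tu\in G_i\text{ for some }t\ge0\}, \tag{4.1}$$

where $u$ ranges over the vectors with $a_i'u\ne0$ for all $i$. Struyf and Rousseeuw recover the hyperplanes from the jumps of (4.1) at unbounded facets of the arrangement. We follow their idea, but compute the jump at an arbitrary point.

**LEMMA 3.** *For every $\theta\in\mathbb R^p$ and every sufficiently small open ball $B$ centered at $\theta$,*

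$$\#\{i;\ \theta\in G_i\}=rdepth(\theta;Z)-\min_{\eta\in B}rdepth(\eta;Z). \tag{4.2}$$

*Proof.* Let $m$ be the left side of (4.2), and let $B$ miss every $G_i$ that does not contain $\theta$. The halfline from $\eta\in B$ in direction $u$ meets such a $G_i$ iff $r_i(\eta)$ and $a_i'u$ have the same sign. The number $N(u)$ of these hyperplanes that it meets, counted with multiplicity, is therefore the same for all $\eta\in B$.

Let $u_0$ minimize $N$. Then $rdepth(\theta;Z)=m+N(u_0)$, and $rdepth(\eta;Z)\ge N(u_0)$ for all $\eta\in B$. Equality holds at $\eta=\theta+\varepsilon u_0$ for small $\varepsilon>0$, because the halfline from this point in direction $u_0$ misses every $G_i$ through $\theta$. ∎

**THEOREM 2** (Struyf and Rousseeuw 1999). *Two finite data sets in $\mathbb R^p$ with the same regression depth function consist of the same points with the same multiplicities.*

*Proof.* Let $z$ be an observation of either data set, and let $G$ be its hyperplane. Since $G$ is not a finite union of proper affine subspaces, some $\theta\in G$ lies on no other hyperplane of either data set. For each data set, the left side of (4.2) at this $\theta$ is the multiplicity of $z$. For small $B$ the right side is the same for both. ∎
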